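# SOAP, Two Jobs at a Time: A Short Proof of the Response Time Formula for Age-Based Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SOAP policy schedules an M/G/1 queue by giving each job a rank that depends on its age and on static information about it. Scully, Harchol-Balter, and Scheller-Wolf found the mean and the Laplace-Stieltjes transform of response time under such policies. We give a short proof of both formulas from one deterministic lemma about a pair of jobs and two applications of the compensation formula for Poisson arrivals. The proof needs no auxiliary queue, no split into waiting and residence time, and no limit of small busy periods. It covers every stable M/G/1 queue, FCFS or LCFS tiebreaking, and every piecewise monotonic rank function, under the convention that the rank function attains its peaks. We show that the published formulas can fail without this convention, and we restore a factor missing from the printed transform.

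## 1 Introduction

Many M/G/1 scheduling policies rank each job using only its own static attributes and its *age*, the service it has received, and then serve the job of least rank. Examples include first-come, first-served (FCFS), foreground-background (FB), shortest remaining processing time (SRPT), and the Gittins index policy. Scully, Harchol-Balter, and Scheller-Wolf [1] named this class *SOAP* and gave one response time formula for all of it. That formula remains a basic tool, for instance in work on response time tails [2] and on scheduling with predictions [3].

The difficulty in proving it is that a job's rank may both rise and fall. The original proof follows a tagged job and has four main steps.

- A *Pessimism Principle* and a coupling of two queues replace the tagged job's rank by its worst future rank. Response time then splits into independent waiting and residence times.
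- The work that the tagged job finds on arrival is identified with the queueing time in a third queue, which has server vacations.
- That queue is solved using the Fuhrmann-Cooper decomposition [4], the Pollaczek-Khinchine formula, and the distributional form of Little's law [5].
- Waiting time is treated as a busy period, and residence time as a limit of sums of small busy periods, following Schrage and Miller [6].

We show that the formula can instead be read directly from the original queue.

### 1.1 Contributions

We reprove the main results of [1], its Theorems 5.4 and 5.5, for a stable queue with piecewise monotonic ranks and either FCFS or last-come, first-served (LCFS) tiebreaking. There are two simplifications.

- **One lemma does all the reasoning about ranks** (Section 3). The *Quota Lemma* concerns only two jobs. Applied to the tagged job, it says how much each other job delays it, and when. Applied to another job, it describes the work the tagged job finds on arrival. Ties, processor sharing, and unattained worst future ranks need no separate cases.
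- **One potential function covers the tagged job's whole stay** (Section 4.2). We put a price on each piece of work that must be done before the tagged job leaves. A balance equation for the total price then gives the transform. This replaces the coupling, the waiting/residence split, and the small busy periods.

Our statement differs from the printed one in two respects.

- The printed transform lacks a factor $e^{-sx}$ for the tagged job's own service (Section 4.3).
- Where a rank function climbs and then jumps down, we require it to take the peak value at the jump. Every rank function allowed in [1] can be put in this form by changing it at isolated ages. Without some such convention the published formulas can be false (Appendix A).

### 1.2 Related Work

The simplest earlier treatment we know of is in Scully's thesis [7]. It obtains the work found on arrival from a work decomposition law, proved by rate conservation [8, 9], and it keeps the pessimism and busy period arguments for the rest. Our Lemma 4.1 is also a rate conservation calculation, and we claim no novelty for that method. Our test function solves for the unknown transform in one step, so we need neither a decomposition law nor an idle probability.

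Two facts that we prove were discovered in [1]. Part (i) of the Quota Lemma is the Pessimism Principle, whose remark on timing our part (ii) makes precise. The fact that jobs are recycled only when there is no other relevant work underlies the vacation argument. What we add is one short argument that proves both.

Exponential martingales have been used for M/G/1 busy periods by Rosenkrantz [10], for queue lengths by Baccelli and Makowski [11], and for a priority waiting time by Kella and Ravner [12]. Lemma 4.2 belongs to this family, but its exponent varies with the tagged job's age. The form of the potential, an integral plus a linear term, resembles the martingales of Azéma and Yor [13]. We are not aware of an earlier use of it for SOAP policies.

## 2 System Model and Tools

Jobs arrive as a Poisson process of rate $\lambda$. Each has a *descriptor* $D$, its static information, and a *size* $X>0$. The pairs $(D,X)$ are i.i.d., and $\rho=\lambda\mathbf E[X]<1$. We assume no higher moments. We write $\widetilde V(s)=\mathbf E[e^{-sV}]$.

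### 2.1 Ranks

A job with descriptor $d$ and age $a$ has *rank* $r(d,a)$, an element of a set totally ordered by $\prec$. One job *outranks* another if its rank is lower, or if the ranks are equal and it wins the tie. The earlier arrival wins under FCFS tiebreaking, and the later arrival wins under LCFS tiebreaking. As in [1], we take $r$ to be regular enough in $d$ that the quantities below are measurable.

**Assumption 2.1.** For each descriptor $d$ and each compact interval of ages, $r(d,\cdot)$ consists of finitely many monotonic pieces and attains a maximum.

Piecewise monotonicity is required in [1, Appendix B], which also requires the rank at an upward jump to take the higher value. Attaining maxima asks for the same where an increasing piece ends in a downward jump. See Appendix A.

### 2.2 The Scheduling Rule

Whenever the system is nonempty, the server divides a total service rate of 1 among the jobs present. Its choice depends only on their descriptors, ages, and order of arrival.

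A job is *in service* at time $t$ if its age at every later time exceeds its age at $t$. So a job that passes an age $v$ is in service at age $v$, namely at the last moment it has that age.

**Definition 2.2.** A job $L$ of age $v$ *blocks* another job if, for some $\varepsilon>0$, $L$ would outrank it at every age in $[v,v+\varepsilon)$, with the other job held at its current age.

We formalize the SOAP scheduling rule as follows.

> **A blocked job is not in service.**

This is implied by the rule that a job in service outranks all others. It is slightly weaker so as to include the processor sharing that occurs in [1] when ranks rise together, as under FB. A job that would lose its lead after arbitrarily little service does not block.

### 2.3 Facts About Poisson Arrivals

We use two textbook facts, neither of which concerns scheduling. Let $t_K$, $D_K$, and $X_K$ be the arrival time, descriptor, and size of job $K$.

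- *Compensation formula* [14, Chapter VIII]. Let $H_t(d,x)\ge0$ be predictable, meaning determined by the arrival times, descriptors, and sizes of the jobs that arrive strictly before $t$. With $(D,X)$ an independent fresh job,
$$
\mathbf E\Big[\sum_{K:\,t_K>0}H_{t_K}(D_K,X_K)\Big]=\lambda\,\mathbf E\Big[\int_0^\infty H_t(D,X)\,dt\Big].\tag{1}
$$
- *Arrivals see cycle averages* [15; 16, Chapter VI]. Start the system empty, and let $C$ be the end of the first busy period. Then $\mathbf E[C]<\infty$. If $Z_t$ is a bounded function of the system state, its mean as seen by an arrival in steady state is $\mathbf E[\int_0^C Z_t\,dt]/\mathbf E[C]$.

## 3 How One Job Delays Another

The lemmas of this section are statements about individual sample paths.

### 3.1 The Quota Lemma

**Definition 3.1.** Let $R$ be a set of ranks. The *$R$-work* of a job with descriptor $d$, size $x$, and age $u$ is the service it needs in order to complete or leave $R$:
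$$
\min\big\{x,\ \inf\{v\ge u: r(d,v)\notin R\}\big\}-u .
$$

A job that has received exactly this much further service has no $R$-work left.

**Lemma 3.2 (Quota Lemma).** *Let jobs $J$ and $L$ be present at time $t_0$. Suppose $J$ has age $a$ at $t_0$ and first reaches age $y>a$ at time $t_1$. Let $R$ be the set of ranks with which $L$ would outrank $J$ at some age of $J$ in $[a,y)$. Call the $R$-work of $L$ at $t_0$ its* quota. *Under Assumption 2.1:*

*(i) $L$ receives exactly its quota during $[t_0,t_1]$.*

*(ii) If $L$ has received less than its quota at a time $t\in[t_0,t_1]$, then the worst is still ahead of $J$. That is, if $J$ has age $a'$ at $t$, some age in $[a',y)$ gives $J$ a higher rank than every age in $[a,a')$.*

*Proof.* Write $(L,v)$ for $L$ at age $v$, and likewise for $J$. Let $u$ be the age of $L$ at $t_0$, and let $c$ be $u$ plus the quota.

Suppose $L$ receives more than its quota. Then at some time in $[t_0,t_1)$ it is in service at an age $v$ whose rank is outside $R$. But $J$ outranks $(L,v)$ at every age in $[a,y)$, so $J$ blocks $L$ at that time. This is a contradiction.

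For (ii), let $v<c$ be the age of $L$ at $t$. Choose $v'\in(v,c)$, and let $m$ maximize the rank of $L$ over $[u,v']$. Since $m<c$, there is an age $b\in[a,y)$ such that $(L,m)$ outranks $(J,b)$.

Throughout $[t_0,t]$ the age of $L$ lies in $[u,v]$, so $L$ blocks $J$ whenever $(L,m)$ outranks $J$. During that time, $J$ was in service at every age $a''\in[a,a')$. Hence $(J,a'')$ outranks $(L,m)$, which outranks $(J,b)$. So $J$ has a higher rank at $b$ than at every such $a''$. In particular $b\ge a'$, which proves (ii).

At $t=t_1$ the conclusion of (ii) is impossible, because $[a',y)$ is empty. So $L$ has received its whole quota by then, which proves (i). $\square$

### 3.2 New Work and Old Work

From now on, $J$ is a tagged job with descriptor $d$ and size $x$. Jobs that arrive before it are *old*, and jobs that arrive after it are *new*. With $y=x$ and FCFS tiebreaking, the set $R$ of the Quota Lemma is
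$$
\begin{aligned}
R^{\mathrm{old}}&=\{q: q\preceq r(d,b)\text{ for some }b\in[0,x)\}&&\text{for an old job, when $J$ arrives},\\
R^{\mathrm{new}}(a)&=\{q: q\prec r(d,b)\text{ for some }b\in[a,x)\}&&\text{for a new job, when $J$ has age $a$}.
\end{aligned}
$$
Under LCFS tiebreaking, exchange $\prec$ and $\preceq$. Nothing else in the proof changes.

**Definition 3.3.**

- The *new work* $X^{\mathrm{new}}(a)$ is the $R^{\mathrm{new}}(a)$-work of a fresh job $(D,X)$ at age 0.
- An age in $[0,X)$ is *relevant* if its rank is in $R^{\mathrm{old}}$. A job's relevant ages form finitely many maximal intervals. The one containing 0, if any, is *original*, and the others are *recycled*.
- The *old work* $X^{\mathrm{old}}_0$ is the length of the original interval. For $i\ge1$, $X^{\mathrm{old}}_i$ is the length of the $i$th recycled interval. Absent intervals have length 0.

These are the variables written $X^{\mathrm{new}}[r^{\mathrm{worst}}_{d,x}(a)]$ and $X_i^{\mathrm{old}}[r^{\mathrm{worst}}_{d,x}(0)]$ in [1], where $r^{\mathrm{worst}}_{d,x}(a)=\sup_{a\le b<x}r(d,b)$. Indeed, under FCFS tiebreaking, $R^{\mathrm{new}}(a)$ consists of the ranks below $r^{\mathrm{worst}}_{d,x}(a)$. The set $R^{\mathrm{old}}$ consists of the ranks below $r^{\mathrm{worst}}_{d,x}(0)$, together with that rank itself if it is attained, as prescribed in [1, Appendix C].

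**Example 3.4.** As in [1, Example 3.5], let jobs have size 2 or 14, with rank $8-a$ before age 2 and rank $14-a$ from age 2 on.

- If $x=2$, then $R^{\mathrm{old}}=(-\infty,8]$. A job of size 14 has original interval $[0,2)$ and recycled interval $[6,14)$.
- If $x=14$, then $X^{\mathrm{new}}(a)$ is 2 for $a<6$ and 0 for $a\ge6$.

### 3.3 The Path of Relevant Work

A job's *relevant work* is its $R^{\mathrm{old}}$-work. Consider the system without $J$. Let $W_t$ be the total relevant work at time $t$ of the jobs that arrived strictly before $t$. This would be the total quota of the old jobs if $J$ arrived at $t$.

**Lemma 3.5.** *Between jumps, $W_t$ decreases at rate 1 while it is positive. Each job causes the following jumps, and there are no others:*

- *from $W_t$ to $W_t+X_0^{\mathrm{old}}$, at its arrival time $t$;*
- *from $0$ to $X_i^{\mathrm{old}}$, when it enters its $i$th recycled interval, if $X_i^{\mathrm{old}}>0$.*

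*Proof.* As a function of age, a job's relevant work has slope $-1$ on relevant intervals and is zero elsewhere. It starts at $X_0^{\mathrm{old}}$. It is continuous except for an upward jump of $X_i^{\mathrm{old}}$ on entry to the $i$th recycled interval.

Every rank in $R^{\mathrm{old}}$ is below every rank outside it. So a job with positive relevant work blocks all jobs at irrelevant ages, which gives the rate of decrease.

It remains to show that the jumps of the second kind start from 0. Suppose job $I$ enters a recycled interval of positive length with right endpoint $y$. Let $L$ be any job that was present with $I$ at a time $t_0$ before the entry. Apply the Quota Lemma with $I$ in the role of $J$.

At $t_0$, job $I$ has yet to pass some irrelevant age below $y$, so $R\supseteq R^{\mathrm{old}}$. Once $I$ is in the interval, it has passed that age, and all its remaining ages below $y$ are relevant. The worst is therefore not ahead of it, so $L$ has received exactly its quota. Thus $L$ has no $R$-work left, and hence no relevant work.

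Finally, $I$ enters the interval either on reaching its left endpoint or on leaving it, according to whether that endpoint is relevant. We order simultaneous events as reaching, then arriving, then leaving. With this order, every other job counted at the moment of the jump is one of the jobs $L$ just considered. $\square$

## 4 Deriving the Response Time

Let $J$ arrive in steady state. Write $W$ for the relevant work it finds and $T=T_{d,x}$ for its response time. We apply (1) twice: first to find $W$, and then to find $T$ in terms of $W$. Assumption 2.1 is in force throughout, and a subscript $K$ marks the new or old work of job $K$.

### 4.1 The Work Found on Arrival

**Lemma 4.1.** *Let $\theta>0$ and $f(w)=e^{-\theta w}-1+\theta w$. Then*
$$
1-\widetilde W(\theta)=\frac{\lambda\sum_{i\ge0}\mathbf E[f(X_i^{\mathrm{old}})]}{\theta-\lambda\mathbf E[1-e^{-\theta X_0^{\mathrm{old}}}]}.\tag{2}
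$$

*Proof.* Let $g(w)=1-e^{-\theta w}$. Then $f,g\ge 0$ and
$$
f(0)=g(0)=0,\qquad f'=\theta g,\qquad f(w+z)-f(w)=g(w)g(z)+f(z).
$$
Over the cycle $[0,C]$, the quantity $f(W_t)$ starts and ends at 0, so its total decrease equals the sum of its jumps. Every job that arrives in the cycle also completes in it. Grouping the jumps by job, Lemma 3.5 gives
$$
\theta\int_0^C g(W_t)\,dt=\sum_{K:\,t_K\le C}\Big(g(W_{t_K})\,g(X^{\mathrm{old}}_{0,K})+\sum_{i\ge0}f(X^{\mathrm{old}}_{i,K})\Big).
$$
Both $W_t$ and the indicator of $t\le C$ are predictable. Taking expectations with (1) and dividing by $\mathbf E[C]$ yields
$$
\theta\,\mathbf E[g(W)]=\lambda\,\mathbf E[g(W)]\,\mathbf E[g(X_0^{\mathrm{old}})]+\lambda\sum_{i\ge0}\mathbf E[f(X_i^{\mathrm{old}})].
$$
Since $\lambda\mathbf E[g(X_0^{\mathrm{old}})]\le\rho\theta<\theta$, we can solve for $\mathbf E[g(W)]=1-\widetilde W(\theta)$. $\square$

### 4.2 From Arrival to Completion

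Fix $s>0$. For $a\in[0,x)$, define the *price* $\sigma(a)$ as the nonnegative solution of
$$
\sigma(a)=s+\lambda\,\mathbf E\big[1-e^{-\sigma(a)X^{\mathrm{new}}(a)}\big].\tag{3}
$$
The solution exists and is unique, because the right side is a contraction in $\sigma(a)$ with constant $\rho$. It lies in $[s,s+\lambda]$. It is nonincreasing in $a$, because $X^{\mathrm{new}}(a)$ is.

**Lemma 4.2.** *For every $s>0$,*
$$
\widetilde T(s)=\widetilde W(\sigma(0))\,\exp\Big(-\int_0^x\sigma(a)\,da\Big).\tag{4}
$$

*Proof.* Let $J$ arrive at time 0, and let $A_t$ be its age at time $t$. Give each other job a quota from the Quota Lemma with $y=x$, and also a price.

- An old job's quota is its relevant work at time 0. Its price is $\sigma(0)$.
- A new job $K$ that arrives at $t<T$ has quota $X_K^{\mathrm{new}}(A_t)$. Its price is $\sigma(A_t)$.

For $0\le t\le T$, sum over the other jobs $L$ that arrived strictly before $t$ to define
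$$
\Phi_t=\int_{A_t}^x\sigma(a)\,da+\sum_L(\text{price of }L)\times(\text{quota of $L$ not yet served}).
$$
Then $\Phi_0=\int_0^x\sigma(a)\,da+\sigma(0)W$. By part (i) of the Quota Lemma, $\Phi_t\ge0$ and $\Phi_T=0$.

The key observation is that *between arrivals, $\Phi_t$ decreases at rate $\sigma(A_t)$, whichever jobs are served*. Service to $J$ lowers $\Phi_t$ by $\sigma(A_t)$ per unit, by definition. Now suppose another job is in service at $t<T$, and that its price was set when $J$ had age $a$. By part (i), it has not yet received its whole quota. By part (ii), $R^{\mathrm{new}}(A_t)=R^{\mathrm{new}}(a)$. So its price is also $\sigma(A_t)$.

Let $M_t=e^{-st-\Phi_t}$. Adding its continuous change to its jumps at arrivals gives
$$
M_T-M_0=\int_0^T(\sigma(A_t)-s)M_t\,dt\;-\sum_{K:\,0<t_K<T}M_{t_K}\Big(1-e^{-\sigma(A_{t_K})X_K^{\mathrm{new}}(A_{t_K})}\Big).
$$
The processes $A_t$ and $M_t$ are predictable, and $t<T$ means $A_t<x$. So by (1) and (3), the sum and the integral have the same expectation. This expectation is at most $\lambda/s$, because $M_t\le e^{-st}$. Therefore $\mathbf E[M_T]=\mathbf E[M_0]$, which is (4). $\square$

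### 4.3 The SOAP Formulas

It remains to write the result in the notation of [1]. Let
$$
\rho^{\mathrm{new}}(a)=\lambda\mathbf E[X^{\mathrm{new}}(a)],\qquad \rho_i^{\mathrm{old}}=\lambda\mathbf E[X_i^{\mathrm{old}}],\qquad \rho_\Sigma^{\mathrm{old}}=\sum_{i\ge0}\rho_i^{\mathrm{old}} .
$$
All of these are at most $\rho$. Let $Y_i^{\mathrm{old}}$ have the equilibrium distribution of $X_i^{\mathrm{old}}$, so that
$$
\rho_i^{\mathrm{old}}\,\widetilde Y_i^{\mathrm{old}}(\theta)=\frac{\lambda\mathbf E[1-e^{-\theta X_i^{\mathrm{old}}}]}{\theta}.
$$
This product is read as 0 when $\rho_i^{\mathrm{old}}=0$.

**Theorem 4.3 (Transform of Response Time).** *Consider a stable M/G/1 queue under a SOAP policy satisfying Assumption 2.1, with FCFS or LCFS tiebreaking. For $s>0$ and $\sigma$ as in (3), the response time of a job with descriptor $d$ and size $x$ satisfies*
$$
\widetilde T_{d,x}(s)=\frac{1-\rho_\Sigma^{\mathrm{old}}+\sum_{i\ge1}\rho_i^{\mathrm{old}}\,\widetilde Y_i^{\mathrm{old}}(\sigma(0))}{1-\rho_0^{\mathrm{old}}\,\widetilde Y_0^{\mathrm{old}}(\sigma(0))}\;\exp\Big(-\int_0^x\sigma(a)\,da\Big).
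$$

*Proof.* Dividing the numerator and denominator of (2) by $\theta$ gives
$$
\widetilde W(\theta)=1-\frac{\sum_{i\ge0}\rho_i^{\mathrm{old}}\big(1-\widetilde Y_i^{\mathrm{old}}(\theta)\big)}{1-\rho_0^{\mathrm{old}}\,\widetilde Y_0^{\mathrm{old}}(\theta)}.
$$
Put this over a common denominator and substitute it into (4). $\square$

The two factors are the waiting and residence time transforms of [1]. There they are expressed through the transform $\widetilde B_a$ of a busy period with job sizes $X^{\mathrm{new}}(a)$, which satisfies
$$
\widetilde B_a(s)=\mathbf E\big[e^{-(s+\lambda(1-\widetilde B_a(s)))X^{\mathrm{new}}(a)}\big].
$$
Thus $s+\lambda(1-\widetilde B_a(s))$ solves (3), so it equals $\sigma(a)$.

The integrand printed in [1, Lemma 5.3] omits the term $s$. This is a slip, since it would make response time vanish as $\lambda\to0$. The mean formula in [1] agrees with the corrected version.

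**Theorem 4.4 (Mean Response Time).** *Under the assumptions of Theorem 4.3,*
$$
\mathbf E[T_{d,x}]=\frac{\lambda\sum_{i\ge0}\mathbf E[(X_i^{\mathrm{old}})^2]}{2(1-\rho_0^{\mathrm{old}})(1-\rho^{\mathrm{new}}(0))}+\int_0^x\frac{da}{1-\rho^{\mathrm{new}}(a)},
$$
*where both sides may be infinite.*

*Proof.* Let $s\downarrow0$. By (3), $\sigma(a)\le s/(1-\rho)$. Dividing (3) by $\sigma(a)$ then shows that $\sigma(a)/s\to1/(1-\rho^{\mathrm{new}}(a))$, boundedly in $a$.

As $\theta\downarrow0$, the ratio $f(w)/\theta^2=\int_0^w(w-z)e^{-\theta z}\,dz$ increases to $w^2/2$. So (2) and monotone convergence give
$$
\frac{1-\widetilde W(\theta)}{\theta}\to\frac{\lambda\sum_{i\ge0}\mathbf E[(X_i^{\mathrm{old}})^2]}{2(1-\rho_0^{\mathrm{old}})}.
$$
By (4),
$$
\frac{1-\widetilde T(s)}{s}=\frac{1-\widetilde W(\sigma(0))}{\sigma(0)}\cdot\frac{\sigma(0)}{s}+\widetilde W(\sigma(0))\cdot\frac{1-e^{-\int_0^x\sigma(a)\,da}}{s}.
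$$
The left side tends to $\mathbf E[T]$, and the two terms on the right tend to the two terms claimed. $\square$

## 5 Conclusion

For piecewise monotonic rank functions that attain their peaks, the SOAP formulas rest on one fact about two jobs: the delay one causes the other is fixed when they meet, and it is served while the delayed job's worst rank is still ahead. This fact determines how relevant work moves before the tagged job arrives. It also ensures that all work served afterwards is served at the current price. Each of the two periods then needs only one balance equation.

## Appendix A: Missing Peaks

This appendix is not used in the proofs above. It relates Assumption 2.1 to the conditions of [1].

A rank function allowed in [1] attains a maximum on every compact interval unless it has a *missing peak*. This is an age $b$ such that the ranks just before $b$ increase, have no largest element, and exceed $r(d,b)$. A rank function without downward jumps has no missing peaks.

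**The published formulas can fail at a missing peak.** Use FCFS tiebreaking. Let every job have size 2, with rank $a$ at ages $a<1$ and rank $-1$ at ages $a\ge1$.

A job's worst future rank on arrival is 1, which no job ever reaches. The definitions of [1], with or without its Appendix C, therefore give $X^{\mathrm{new}}(0)=X_0^{\mathrm{old}}=2$. The resulting mean response time is at least $2\lambda/(1-2\lambda)^2$.

However, a job that passes age 1 is served alone until it completes. So all but at most one of the jobs present have remaining size at least 1. The mean total work is $2\lambda/(1-2\lambda)$, so Little's law gives
$$
\mathbf E[T]\le\frac1\lambda\Big(1+\frac{2\lambda}{1-2\lambda}\Big)=\frac{1}{\lambda(1-2\lambda)}.
$$
This contradicts the formula when $\lambda$ is close to $1/2$.

**Filling the peaks.** At each missing peak, assign a new rank, inserted in the order immediately above the ranks that lead up to the peak. This turns the open rank bound of [1, Appendix C] into an actual rank, which is permitted because our proof uses only a total order. Assumption 2.1 then holds.

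The effect is that jobs cross a peak one at a time, as they must in the discrete-time schedules whose limit defines a SOAP policy in [1]. In the example, $X^{\mathrm{new}}(a)$ becomes 1 for $a\le1$, and Theorem 4.4 gives
$$
\mathbf E[T]=\frac{2\lambda}{(1-2\lambda)(1-\lambda)}+\frac1{1-\lambda}+1 .
$$

**Filling changes the formulas only in situations like this example.** Let $R$ be $R^{\mathrm{old}}$ or $R^{\mathrm{new}}(a)$. We may ignore the finitely many ages $a>0$ at which $J$ has a missing peak, since they do not affect the integrals. Filling the peaks of $J$ then does not change which of the original ranks lie in $R$. For a missing peak of another job, there are three cases.

- The ranks just before the peak lie outside $R$. Then so does the filled peak. At most an endpoint of an interval is affected, and no length changes.
- One of the original future ranks of $J$ exceeds all the ranks just before the peak. Then the rank at the peak lies in $R$ both before and after filling.
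- Neither holds. Then the worst future rank of $J$ is unattained and exactly level with the missing peak, as in the example.

Outside this last case, Theorems 4.3 and 4.4 for the filled rank function use the same new and old work that [1] computes from the original one.
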